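\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{The long-horizon efficient frontier of mean-variance investment-reinsurance with bounded retention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This paper determines the long-horizon efficient frontier of a mean-variance insurer (she) who cannot scale up her insurance business at will. Claims follow a Cram\'er-Lundberg model with bounded sizes, the interest rate is zero, and investment is restricted to a convex cone. Retained losses come from a bounded convex menu of treaties containing full cover, for example proportional retention in $[0,1]$. The market coefficients are bounded, may be non-Markovian, and satisfy an ergodicity condition. We verify this condition for markets with fading memory, moderately correlated factors and a Sharpe ratio bounded away from zero. For expected gains proportional to the horizon $T$, we prove that the rescaled frontier converges to that of a pure investor, translated by a sure amount $\rho_*T$. Thus bounded retention shifts the frontier, whereas unbounded retention is known to change its slope. The constant $\rho_*$ is expressed through a stochastic Riccati equation and a family of exponential utility equations, and it can vanish even though underwriting is profitable. For constant coefficients with $\rho_*>0$, under a nondegeneracy condition, we locate the corner of the frontier at $\rho_*T+(p_*+o(1))\log T$ with an explicit $p_*$.

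\smallskip
\textbf{Keywords:} Mean-variance investment-reinsurance; bounded retention; random coefficients; backward stochastic differential equations with jumps; relative entropy; logarithmic correction

\smallskip
\textbf{Mathematics Subject Classification (2020)} 93E20; 60H30; 91G05; 91G10

\section{Introduction}

An insurer who buys reinsurance keeps a part of each claim, and this part cannot exceed the claim. The explicit solutions of the precommitted mean-variance problem drop this restriction. They let the retained proportion $q$ range over $[0,\infty)$ and read $q>1$ as new business. The control set is then a cone, and the problem reduces to Riccati equations.

B\"auerle \cite{Ba} and Bai and Zhang \cite{BZ} solve the problem in this form for constant coefficients. Shi and Xu \cite{SX} allow random coefficients and a general investment cone, and show that the efficient frontier is a half-line whose slope comes from a stochastic Riccati equation (SRE) with jumps. See \cite{HZ,CS,HSX} for the general theory of cone constraints. Shi and Xu also observe that their efficient retention exceeds one with positive probability. So their frontier is out of reach for an insurer who can only reinsure.

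Much less is known when the restriction is kept. Labb\'e and Heunis \cite{LH} develop duality for mean-variance portfolios under convex constraints. Li, Li and Young \cite{LLY} derive the form of the precommitted treaty, assuming that the Hamilton-Jacobi-Bellman equation has a classical solution. Recently Miao and Bai \cite{MB} obtain regularity and threshold curves for a diffusion with deterministic coefficients and one control in an interval. To our knowledge, the efficient frontier of an investing insurer with bounded retention has not been identified, even for constant coefficients.

We identify it for long horizons, with zero interest and a bounded convex menu of treaties containing full cover. Let $\Sigma_T(d)$ be the least standard deviation of a gain with mean $d$ at time $T$. Let $P_0^T$ be the initial value of the SRE of a pure investor, whose frontier is $d\sqrt{P_0^T/(1-P_0^T)}$. For bounded random coefficients satisfying the ergodicity Assumption \ref{E}, Theorem \ref{main} states that
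\begin{equation}\label{intro}
\lim_{T\to\infty}\frac{\Sigma_T(\rho T)}{T\sqrt{P_0^T}}=(\rho-\rho_*)^+,
\qquad \rho_*=\sup_{s>0}\frac{(H(s)-K)^+}{s}.
\end{equation}
Here $K$ is the decay rate of $P_0^T$, and $H(s)/s$ is the long-run certainty equivalent rate of an insurer with exponential utility and risk aversion $s$. Although $\Sigma_T$ is exponentially small, \eqref{intro} gives its exact asymptotic equivalent for every $\rho>\rho_*$.

So the right to retain insurance risk is worth the sure income $\rho_*$ and contributes nothing to the limiting slope. For constant coefficients $\rho_*$ is explicit. With all treaties available, it is positive if and only if
\[
\lambda\big[(1+\theta)\log(1+\theta)-\theta\big]>k^2/2,
\]
where $\lambda$ is the claim intensity, $\theta$ the reinsurer's loading and $k$ the best Sharpe ratio in the market. The law of the claims does not enter this criterion. When the coefficients are constant, $\rho_*>0$, and $H$ has a negative second derivative at the maximizer in \eqref{intro}, Theorem \ref{log} goes one order further. The frontier is within $O(\log T)$ of the translated half-line, in units of $\sqrt{P_0^T}$, and its corner is displaced by an explicit multiple of $\log T$.

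The upper bound in \eqref{intro} comes from a strategy that starts as a mean-variance investor and then turns into an exponential utility insurer. The lower bound needs a pricing measure with two properties. Its density must have almost the minimal $L^2$-norm, and it must give underwriting a low value. These demands are compatible because the norm and the mass of the density are carried by different paths. For the logarithmic term we use one family of test functions in both the primal and the dual problem.

Several ingredients are borrowed. The backward stochastic differential equations (BSDEs) for exponential utility go back to \cite{HIM,Be,Mo}, and the entropy duality to \cite{DG}. Long-run investment has been studied through large deviations in \cite{FS,HNS} and through finite-horizon duality bounds in \cite{GR}. The number $\rho_*$ turns out to be a good-deal price of the type studied in \cite{KS}, with the bound fixed by the market itself. The logarithmic term is an analogue of Bramson's correction for reaction-diffusion fronts \cite{Br}, and the idea of obtaining it from the Dirichlet heat kernel is taken from \cite{HNRR}.

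Section \ref{fm} sets up the model. Section \ref{re} introduces the BSDEs and finds the long-run value of a quadratic target problem. Section \ref{sol} derives the frontier and its logarithmic correction, and Section \ref{cr} concludes. Appendix \ref{A} contains the facts on BSDEs that we use, and Appendix \ref{B} verifies the ergodicity assumption.

\section{Problem formulation}\label{fm}

We work on the canonical space of an $n$-dimensional Brownian motion $W$ and an independent Poisson random measure $\gamma(dt,dy)$, with the augmented natural filtration $(\mathcal F_t)$. The compensator of $\gamma$ is $\lambda\nu(dy)dt$, where $\lambda>0$ and the claim size law $\nu$ is carried by a bounded subset of $(0,\infty)$. The compensated measure is $\tilde\gamma$. We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and
\[
\av{f}=\lambda\int f(y)\,\nu(dy).
\]
A predictable process $Z$ is called BMO if $\int Z^\top dW$ is a BMO martingale on $[0,T]$. The letter $C$ denotes constants that do not depend on $T$ and may change from line to line.

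The interest rate is zero. Equivalently, all amounts are measured in units of the bank account, to which claims and premiums are indexed. There are $m\le n$ stocks. Their excess return vector $\mu_t$ and volatility matrix $\sigma_t$ are predictable and bounded on $[0,\infty)$, and $\sigma\sigma^\top$ is uniformly positive definite. The vector $\pi_t$ of amounts invested lies in a closed convex cone $\Pi\subseteq\R^m$. Put
\[
\kappa_t=\sigma_t^\top(\sigma_t\sigma_t^\top)^{-1}\mu_t,\qquad \mathcal C_t=\sigma_t^\top\Pi .
\]
Let $\pr_t$ be the projection onto the cone $\mathcal C_t$, and let $\mathcal C_t^\circ$ be the polar cone. For $w\in\R^n$,
\begin{equation}\label{moreau}
w-\pr_tw\in\mathcal C_t^\circ,\qquad w^\top\pr_tw=|\pr_tw|^2,\qquad |\pr_tw|=\operatorname{dist}(w,\mathcal C_t^\circ).
\end{equation}

Under a treaty $R$, the insurer pays $R(y)$ of a claim of size $y$. The \emph{menu} $\mathcal R$ is a closed convex subset of $L^2(\nu)$ such that $0\in\mathcal R$ and $0\le R\le\bar R$ for all $R\in\mathcal R$, with a constant $\bar R$. The main examples are
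\[
\mathcal R_{\bar q}=\{y\mapsto qy:\ 0\le q\le\bar q\},\qquad
\mathcal R_{\rm all}=\{R:\ 0\le R(y)\le y\}.
\]
Proportional reinsurance without new business is $\mathcal R_1$. The model of \cite{SX} is the excluded case $\bar q=\infty$.

Premiums follow the expected value principle, with loading $\eta$ for the insurer and $\theta>0$ for the reinsurer. A strategy $(\pi,R)$ on $[0,T]$ is \emph{admissible} if it is predictable, takes values in $\Pi\times\mathcal R$, and $\E\int_0^T|\pi_t|^2dt<\infty$. The wealth is $X_t=X_0+(\eta-\theta)\av{y}t+G_t$, where
\[
dG_t=\big[\pi_t^\top\mu_t+\theta\av{R_t}\big]dt+\pi_t^\top\sigma_tdW_t-\int R_t(y)\,\tilde\gamma(dt,dy),\qquad G_0=0 .
\]
Thus $G$ is the gain over ceding all claims and holding no stocks. For $d\ge0$, the mean-variance problem is to find
\begin{equation}\label{mv}
\Sigma_T(d)=\inf\Big\{\sqrt{\operatorname{Var}(X_T)}:\ (\pi,R)\text{ admissible},\ \E G_T=d\Big\}.
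\end{equation}
We call the graph of $\Sigma_T$ the efficient frontier.

\section{Relaxed problem and its long-run value}\label{re}

We remove the constraint on the mean and consider
\[
V_T(d)=\inf\big\{\E[(d-G_T)^2]:\ (\pi,R)\text{ admissible}\big\}.
\]
The process $S_t=d-G_t$ is called the \emph{shortfall}. An admissible strategy stays admissible when multiplied by a number in $[0,1]$. Hence $V_T$ and $\Sigma_T$ are nondecreasing on $[0,\infty)$, and
\begin{equation}\label{link}
\sqrt{V_T(d)}\le\Sigma_T(d)\le\sqrt{V_T(d+1)}\qquad\text{if }V_T(d+1)<1 .
\end{equation}
The first inequality is immediate. For the second, if $\E[(d+1-G_T)^2]<1$, then $\E G_T>d$. Scaling the strategy down to mean $d$ gives a variance of at most $\E[(d+1-G_T)^2]$.

\subsection{The BSDEs}

Let $j(x)=e^x-1-x$. For $s\ge0$, $Z\in\R^n$ and bounded $\psi=\psi(y)$, define
\begin{align*}
g_s(\psi)&=\max_{R\in\mathcal R}\av{\theta sR-j(sR-\psi)},\\
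f_s(t,Z,\psi)&=c_s|\pr_t(\kappa_t-Z)|^2-\tfrac12|Z|^2+g_s(\psi),
\end{align*}
where $c_0=1$ and $c_s=\frac12$ for $s>0$. For $s>0$ the maximand is strongly concave in $R$. So the maximizer is unique, and it is Lipschitz in $(s,\psi)$ for the $L^2(\nu)$-norm as long as $s$, $1/s$ and $\psi$ stay bounded. Consider the BSDE
\begin{equation}\label{bsde}
dY_t=-f_s(t,Z_t,\psi_t)\,dt+Z_t^\top dW_t+\int\psi_t(y)\,\tilde\gamma(dt,dy),\qquad Y_T=0 .
\end{equation}

\begin{lemma}\label{wp}
For $s\ge0$ and $T>0$, \eqref{bsde} has a unique solution $(Y^{s,T},Z^{s,T},\psi^{s,T})$ with $Y$ and $\psi$ bounded and $Z$ BMO. Moreover $0\le Y_t^{s,T}\le C(T-t)$, with $C$ independent of $s$.
\end{lemma}

The proof is in Appendix \ref{A}. We usually omit the superscript $T$. The process
\[
P_t=e^{-Y_t^0}
\]
solves the second SRE of \cite{SX} with zero interest and with the reinsurance term deleted. For $s>0$, \eqref{bsde} is the equation of exponential utility with risk aversion $s$.

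\begin{assumption}\label{E}
There are numbers $K>0$ and $H(s)$, $s>0$, and constants $C_s$, $s\ge0$, such that for all $0\le t\le T<\infty$,
\[
|Y_t^{0,T}-K(T-t)|\le C_0,\qquad |Y_t^{s,T}-H(s)(T-t)|\le C_s\quad(s>0).
\]
\end{assumption}

This holds for constant coefficients with $\pr\kappa\ne0$, since then $Z=\psi=0$. The next theorem, proved in Appendix \ref{B}, gives a non-Markovian class. Let $\Theta_t$ be the shift that replaces $(W,\gamma)$ by its increments after time $t$.

\begin{theorem}\label{memory}
Assumption \ref{E} holds if there is a subspace $\mathbb V\subseteq\R^n$, possibly $\{0\}$, such that:
\begin{enumerate}
\item[(a)] $(\mu,\sigma)$ is predictable for the filtration of $\gamma$ and the projection of $W$ on $\mathbb V$;
\item[(b)] for some $\varrho<1/\sqrt2$, $|w^\top\sigma_t^\top\pi|\le\varrho|w||\sigma_t^\top\pi|$ for all $w\in\mathbb V$, $\pi\in\R^m$ and $t\ge0$;
\item[(c)] $|(\mu,\sigma)_{t+u}-(\mu,\sigma)_u\circ\Theta_t|\le\varphi(u)$ for all $t,u\ge0$, where $\varphi$ is deterministic, bounded, nonincreasing and integrable;
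\item[(d)] the best Sharpe ratio $|\pr_t\kappa_t|$ is bounded away from zero.
\end{enumerate}
\end{theorem}

Condition (c) allows, for example, any time-homogeneous bounded measurable function of the claims and factor increments in a sliding window. Condition (b) is void if the coefficients are driven by the claims alone.

For the rest of this section Assumption \ref{E} is in force. Since $\psi^s$ gives the jumps of $Y^s$, we have $|\psi^s|\le2C_s$ for every $T$. We set
\begin{equation}\label{rho}
\rho_*=\sup_{s>0}\frac{(H(s)-K)^+}{s}.
\end{equation}

\subsection{Pricing kernels and two basic strategies}

A \emph{kernel} is a predictable pair $(\beta_t,\phi_t(y))$ such that $\beta$ is BMO, $\kappa_t+\beta_t\in\mathcal C_t^\circ$, and $\log\phi$ is bounded. Its density
\[
L=\mathcal E\Big(\int\beta^\top dW+\iint(\phi-1)\,d\tilde\gamma\Big)
\]
is a martingale by Lemma \ref{kaz}, and defines a measure $\Q$. Under $\Q$, $W^\Q=W-\int\beta\,dt$ is a Brownian motion and $\gamma$ has compensator $\phi\lambda\nu(dy)dt$. Kernels can be pasted at stopping times. With $j^*(\phi)=\phi\log\phi-\phi+1$, put
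\[
h=\tfrac12|\beta|^2+\av{j^*(\phi)},\qquad
\alpha=\alpha(\phi)=\max_{R\in\mathcal R}\av{(1+\theta-\phi)R}.
\]
These are the entropy rate of $\Q$ and the best underwriting profit rate under $\Q$. Note that $h\ge0$ and $0\le\alpha\le\bar\alpha:=(1+\theta)\lambda\bar R$.

The $\Q$-drift of an admissible gain is $\pi^\top\sigma(\kappa+\beta)+\av{(1+\theta-\phi)R}\le\alpha$. If $L_T\in L^2$, then $\sup_t|G_t|$ is $\Q$-integrable, so $\E^\Q G_T\le\E^\Q\int_0^T\alpha\,dt$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{weak}
\sqrt{V_T(d)}\ge\frac{d-\E^\Q\int_0^T\alpha_t\,dt}{\sqrt{\E L_T^2}} .
\end{equation}

Let $R_t^s$ be the maximizer in $g_s(\psi_t^s)$, with $R^0=0$, and define
\[
v^s=\pr(\kappa-Z^s),\qquad \beta^s=-Z^s-v^s,\qquad \phi^s=e^{sR^s-\psi^s}.
\]
By \eqref{moreau}, $(\beta^s,\phi^s)$ is a kernel. We call it the $s$-kernel and denote its density and measure by $L^s$ and $\Q^s$. Let $D$ be the continuous positive process given by
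\[
dD_t=-D_t(v_t^0)^\top(\kappa_t\,dt+dW_t),\qquad D_0=1 .
\]

\begin{lemma}\label{basic}
We have $L^0=PD/P_0$, and $PD^2$ is a martingale. Hence $D$ is a $\Q^0$-martingale and $\E_\tau[(L_T^0/L_\tau^0)^2]=1/P_\tau$ for every stopping time $\tau\le T$.

If the shortfall $S_\tau$ is nonnegative and square integrable, then the following strategies are admissible after $\tau$.
\begin{enumerate}
\item[(i)] The \emph{Riccati strategy} takes $\sigma^\top\pi=Sv^0$ and $R=0$. It gives $\E_\tau S_T^2=P_\tau S_\tau^2$.
\item[(ii)] For $s>0$, the \emph{$s$-strategy} takes $\sigma^\top\pi=v^s/s$ and $R=R^s$ until $S$ reaches zero, and $(\pi,R)=0$ afterwards. It gives $\E_\tau S_T^2\le s^{-2}\exp(sS_\tau-Y_\tau^s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula yields
\[
dP/P_-=|v^0|^2dt-(Z^0)^\top dW+\int(\phi^0-1)\,d\tilde\gamma .
\]
By \eqref{moreau}, $(v^s)^\top(\kappa-Z^s)=|v^s|^2$. So the drifts of $PD$ and $PD^2$ vanish. They are $P_0$ times stochastic exponentials with jump integrand $\phi^0-1$ and Brownian integrands $\beta^0$ and $\beta^0-v^0$ respectively. Lemma \ref{kaz} gives the first assertions.

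In (i), $S=S_\tau D/D_\tau$, which gives the stated identity. As $P$ is bounded below on $[0,T]$, the second moment of $S$ is bounded over stopping times. It\^o's formula for $S^2$, the inequality $2S^2|v^0||\kappa|\le\frac12|Sv^0|^2+CS^2$ and localization show that $\E\int_\tau^T|Sv^0|^2dt<\infty$.

In (ii), admissibility holds because $v^s$ is BMO. Let $G^s$ be the gain of the unstopped strategy. Then
\[
d(-sG^s-Y^s)=-\big[\tfrac12|\beta^s|^2+\av{j(\log\phi^s)}\big]dt+(\beta^s)^\top dW+\int\log\phi^s\,d\tilde\gamma=d\log L^s .
\]
So $\tilde S=S_\tau-(G_T^s-G_\tau^s)$ satisfies $\E_\tau e^{s\tilde S}=\exp(sS_\tau-Y_\tau^s)$. The shortfall has no downward jumps, so either $S_T=0$ or $S_T=\tilde S>0$. In both cases $s^2S_T^2\le e^{s\tilde S}$.
\end{proof}

The next lemma shows that the $\Q^0$-martingale $D$ collapses at an exponential rate, uniformly in the horizon.

\begin{lemma}\label{decay}
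There is $\zeta>0$ such that $\E^{\Q^0}\sqrt{D_t}\le Ce^{-\zeta t}$ for all $0\le t\le T$.
\end{lemma}

\begin{proof}
Fix $\ell$ with $e^{2C_0-K\ell}\le\frac18$, and let $t+\ell\le T$. Since $PD^2$ is a martingale, $\E_t[(D_{t+\ell}/D_t)^2]\le\frac18$. Let $\tau$ be the first time after $t$ at which $D=D_t/2$, capped at $t+\ell$, and put $\xi=D_\tau/D_t$. By Markov's inequality and the continuity of $D$, $\mathbb P(\xi=\frac12\mid\mathcal F_t)\ge\frac12$. On $\{\xi=\frac12\}$ we have $L_\tau^0/L_t^0=P_\tau/(2P_t)\ge\frac12e^{-2C_0}$. Hence $\Q^0(\xi=\frac12\mid\mathcal F_t)\ge\frac14e^{-2C_0}$. As $\E_t^{\Q^0}\xi=1$,
\[
\E_t^{\Q^0}\sqrt\xi=1-\tfrac12\E_t^{\Q^0}\big[(1-\sqrt\xi)^2\big]\le1-\tfrac18(1-2^{-1/2})^2e^{-2C_0}.
\]
Since $\sqrt D$ is a $\Q^0$-supermartingale, the same bound holds for $\E_t^{\Q^0}\sqrt{D_{t+\ell}/D_t}$. Iteration completes the proof.
\end{proof}

We also need a law of large numbers for the $s$-kernels. Where $H$ is differentiable, put
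\[
I(s)=H(s)-sH'(s).
\]

\begin{lemma}\label{lln}
The function $H$ is bounded, nondecreasing and concave. Suppose that it is differentiable at $s>0$. For each $T$, take deterministic times $0\le t_1\le t_2\le T$ and a kernel that agrees with the $s$-kernel on $(t_1,t_2]$. Then, as $T\to\infty$,
\begin{gather*}
\E^\Q\int_{t_1}^{t_2}\alpha_t\,dt\le H'(s)(t_2-t_1)+o(T),\\
\frac1T\sup_{t_1\le t\le t_2}\Big[\log\frac{L_t}{L_{t_1}}-I(s)(t-t_1)\Big]\to0\quad\text{in $\Q$-probability}.
\end{gather*}
\end{lemma}

\begin{proof}
For any kernel, $|\pr(\kappa-Z)|\le|Z+\beta|$ by \eqref{moreau}. Also $j(x)\ge(\phi-1)x-j^*(\phi)$, with equality if $\phi=e^x$. Hence, for $s'>0$,
\begin{equation}\label{fenchel}
f_{s'}(t,Z,\psi)\le\beta^\top Z+\av{(\phi-1)\psi}+h+s'\alpha .
\end{equation}
For the $s$-kernel, equality holds when $s'=s$ and $(Z,\psi)=(Z^s,\psi^s)$. Indeed, the first-order condition for $R^s$ says that $R^s$ attains the maximum in $\alpha(\phi^s)$.

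So on $[t_1,t_2]$ the process $Y^{s'}+\int(h+s'\alpha)dt$ is a local $\Q$-submartingale, and a local martingale if $s'=s$. By localization and monotone convergence, for $[t,t+\ell]\subseteq[t_1,t_2]$,
\begin{equation}\label{block}
\begin{gathered}
\Big|\E_t^\Q\int_t^{t+\ell}(h+s\alpha)du-H(s)\ell\Big|\le2C_s,\\
\E_t^\Q\int_t^{t+\ell}(h+s'\alpha)du\ge H(s')\ell-2C_{s'} .
\end{gathered}
\end{equation}
Thus $a=\ell^{-1}\E_t^\Q\int_t^{t+\ell}\alpha\,du\in[0,\bar\alpha]$ satisfies
\begin{equation}\label{super}
H(s')\le H(s)+(s'-s)a+2(C_s+C_{s'})/\ell .
\end{equation}
Differentiability has not been used so far. Taking $t=0$ and $\ell=T\to\infty$ along a subsequence, we find a supergradient of $H$ in $[0,\bar\alpha]$ at every $s>0$. So $H$ is concave and nondecreasing. It is bounded by Lemma \ref{wp}.

Now let $H'(s)$ exist and fix $\ep>0$. Use \eqref{super} with $s'$ close to $s$ on either side, and then \eqref{block}. This gives $\ell\ge1$, independent of $t$ and $T$, such that
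\[
|a-H'(s)|\le\ep,\qquad \E_t^\Q\int_t^{t+\ell}h\,du\le(I(s)+\ep)\ell .
\]
Cut $[t_1,t_2]$ into blocks of length $\ell$ and one shorter block. Summing the first inequality proves the claim about $\alpha$.

By \eqref{block}, on each block $[t,t']$,
\[
\E^\Q\Big[\Big(\int_t^{t'}h\,du\Big)^2\Big]=2\E^\Q\int_t^{t'}h_u\,\E_u^\Q\Big[\int_u^{t'}h_r\,dr\Big]du\le C\ell^2 .
\]
So the block integrals of $h$, centred by their conditional means, add up to a martingale with variance $O(T)$. Next,
\[
d\log L=h\,dt+\beta^\top dW^\Q+\int\log\phi\,d\tilde\gamma^\Q ,
\]
where $\tilde\gamma^\Q$ is $\gamma$ compensated under $\Q$. On $[t_1,t_2]$ the martingale part has variance $O(T)$, by \eqref{block} and the uniform bound on $\log\phi^s$. Doob's inequality and $h\ge0$ show that the supremum in the lemma is at most $\ep T$ plus a term of $L^2(\Q)$-norm $O(\sqrt T)$. It is nonnegative and $\ep$ is arbitrary, so the claim follows.
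\end{proof}

\subsection{Long-run value of the relaxed problem}

\begin{theorem}\label{value}
Under Assumption \ref{E}, $\rho_*\le\bar\alpha$. If $d_T\ge0$ and $d_T/T\to\rho\in[0,\infty)$, then
\[
\lim_{T\to\infty}\frac1T\sqrt{\frac{V_T(d_T)}{P_0^T}}=(\rho-\rho_*)^+ .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $s>0$, $0\le b\le d$ and $t_0\in[0,T]$. Up to $t_0$, apply the Riccati strategy to the part $d-b$ of the target, so that $S_t=b+(d-b)D_t$. After $t_0$, apply to the whole shortfall the $s$-strategy on the event $\Omega_0=\{D_{t_0}\le1/T\}$, and the Riccati strategy on its complement.

By Lemma \ref{basic}(ii),
\[
\E[S_T^2\mathbf 1_{\Omega_0}]\le C\exp\{sb+sd/T-H(s)(T-t_0)\},
\]
where $C$ depends on $s$. By Lemma \ref{basic}(i) and Minkowski's inequality,
\[
\big(\E[S_T^2\mathbf 1_{\Omega_0^c}]\big)^{1/2}\le(d-b)\sqrt{P_0}+b\big(\E[P_{t_0}\mathbf 1_{\Omega_0^c}]\big)^{1/2}.
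\]
Moreover $\E[P_{t_0}\mathbf 1_{\Omega_0^c}]\le T^{3/2}\E[P_{t_0}D_{t_0}^{3/2}]=T^{3/2}P_0\E^{\Q^0}\sqrt{D_{t_0}}$. Lemma \ref{decay} now yields
\begin{equation}\label{upper}
\sqrt{V_T(d)/P_0}\le d-b+CbT^{3/4}e^{-\zeta t_0/2}
+Ce^{[sb+sd/T+KT-H(s)(T-t_0)]/2}.
\end{equation}

If $\min(\rho,\rho_*)=0$, the bound $V_T(d)\le P_0d^2$ suffices. Otherwise take $0<\rho_1<\min(\rho,\rho_*)$ and $s$ with $H(s)>K+s\rho_1$. For $d=d_T$, $b=\rho_1T$ and $t_0=\sqrt T$, the last two terms of \eqref{upper} tend to zero. Letting $\rho_1\uparrow\min(\rho,\rho_*)$ shows that the upper limit is at most $(\rho-\rho_*)^+$.

On the other hand, \eqref{weak} for the $0$-kernel shows that the lower limit is at least $\rho-\bar\alpha$. Taking $\rho>\bar\alpha$ gives $\rho_*\le\bar\alpha$.

\smallskip
\emph{Lower bound.} Fix $\rho'>\rho_*$ and $\ep\in(0,1)$. Then $H(s)\le K+s\rho'$ for all $s>0$. We claim that there are points of differentiability $s_1\le s_2$ and a weight $w\in[0,1]$ with
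\begin{equation}\label{mix}
wH'(s_1)+(1-w)H'(s_2)\le\rho',\qquad
\bar I:=wI(s_1)+(1-w)I(s_2)\le K+\zeta\ep/2 .
\end{equation}
If $H'\le\rho'$ wherever it exists, take $s_1=s_2$ small and use $I\le H$. Otherwise, since $H$ is bounded and concave, $\rho'$ is a supergradient at some $\hat s>0$. Take $s_1<\hat s<s_2$, and choose $w$ to give equality in the first condition. As $s_1,s_2\to\hat s$, we have $\bar I\to H(\hat s)-\hat s\rho'\le K$. This proves the claim. By concavity, $I(s_1)\le I(s_2)$.

Put $t_0=\ep T$ and $t_1=t_0+w(T-t_0)$. Paste the $0$-kernel on $[0,t_0]$, the $s_1$-kernel on $(t_0,t_1]$ and the $s_2$-kernel on $(t_1,T]$. Denote the resulting density and measure by $\bar L$ and $\bar\Q$, and define
\[
\tau=\inf\Big\{t\ge t_0:\ \frac{\bar L_t}{P_t}>\frac1{TP_0}\Big\}\wedge T .
\]
By Lemma \ref{decay}, $D_{t_0}\le e^{-\zeta t_0}$ with $\bar\Q$-probability tending to one. On this event $\log\bar L_{t_0}\le(K-\zeta)t_0+C$. The piecewise linear function with slope $I(s_1)$ on $[t_0,t_1]$ and $I(s_2)$ on $[t_1,T]$ is convex, so it lies below its chord. Hence, by Lemma \ref{lln}, with $\bar\Q$-probability tending to one we have for all $t\in[t_0,T]$
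\begin{align*}
\log(\bar L_t/P_t)&\le(K-\zeta)t_0+\bar I(t-t_0)+K(T-t)+\zeta\ep T/4\\
&\le KT-\zeta\ep T/4 .
\end{align*}
Since $\log(1/(TP_0))\ge KT-\log T-C_0$, it follows that $\bar\Q(\tau<T)\to0$.

Now use the pasted kernel up to $\tau$ and the $0$-kernel after $\tau$. Call the result $(L,\Q)$. By Lemma \ref{basic},
\[
\E L_T^2=\E[\bar L_\tau^2/P_\tau]=\E^{\bar\Q}[\bar L_\tau/P_\tau].
\]
On $\{\tau=t_0\}$ the last integrand equals $D_{t_0}/P_0$, and $\E^{\bar\Q}D_{t_0}=1$. On $\{\tau>t_0\}$ it is at most $C/(TP_0)$, because the jumps of $\log(\bar L/P)$ are bounded uniformly in $T$. Therefore
\[
\E L_T^2\le(1+C/T)/P_0 .
\]
The measures $\Q$ and $\bar\Q$ agree on $\mathcal F_\tau$. So Lemma \ref{lln} and \eqref{mix} give
\[
\E^\Q\int_0^T\alpha_t\,dt\le\bar\alpha t_0+\rho'T+o(T)+\bar\alpha T\,\bar\Q(\tau<T)=(\rho'+\bar\alpha\ep+o(1))T .
\]
By \eqref{weak}, the lower limit is at least $\rho-\rho'-\bar\alpha\ep$. Let $\ep\downarrow0$ and $\rho'\downarrow\rho_*$.
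\end{proof}

\section{Long-horizon solution to the mean-variance problem}\label{sol}

We now return to problem \eqref{mv}.

\begin{theorem}\label{main}
In the model of Section \ref{fm}, let Assumption \ref{E} hold and define $\rho_*$ by \eqref{rho}. Then, uniformly for $\rho$ in bounded subsets of $[0,\infty)$,
\[
\lim_{T\to\infty}\frac{\Sigma_T(\rho T)}{T\sqrt{P_0^T}}=(\rho-\rho_*)^+ .
\]
\end{theorem}

\begin{proof}
We have $V_T(\rho T+1)\le P_0^T(\rho T+1)^2\to0$. So \eqref{link} and Theorem \ref{value} give the limit for each $\rho$. The convergence is locally uniform because $\Sigma_T$ is monotone and the limit is continuous.
\end{proof}

\begin{remark}
The proof supplies strategies. Let $\rho>\rho_*>0$ and $0<\rho_1<\rho_*$. Take the strategy behind \eqref{upper} with $d=\rho T+1$, $b=\rho_1T$, $t_0=\sqrt T$ and $H(s)>K+s\rho_1$, and scale it down to mean $\rho T$. Its standard deviation is asymptotically within the factor $(\rho-\rho_1)/(\rho-\rho_*)$ of the minimum. If $\rho_*=0$, it is asymptotically efficient to cede every claim and use the Riccati strategy.
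\end{remark}

In the rest of this section $\mu$ and $\sigma$ are constant. Put $v=\pr\kappa$ and assume $k=|v|>0$. Then $Z^s=\psi^s=0$, and
\[
K=k^2,\qquad P_t=e^{-K(T-t)},\qquad H(s)=\tfrac12k^2+\max_{R\in\mathcal R}\av{\theta sR-j(sR)}.
\]
The treaty $R^s$ is deterministic and $\phi^s=e^{sR^s}$. By \eqref{fenchel}, $\alpha(\phi^s)$ is a supergradient of $H$ at $s$, and it is continuous in $s$. So $H$ is $C^1$, and the $s$-kernel has $\alpha=H'(s)$ and $h=I(s)$. Since $H$ is bounded and $H(0+)=K/2$, if $\rho_*>0$ then the supremum in \eqref{rho} is attained at some $s_*>0$, where
\[
H(s_*)=K+s_*\rho_*,\qquad H'(s_*)=\rho_*,\qquad I(s_*)=K .
\]

\begin{theorem}\label{log}
Let the coefficients be constant, with $k>0$ and $\rho_*>0$. Suppose that $A:=-H''(s_*)$ exists and is positive. Put
\[
B=\frac{k^2}{s_*^2}+\av{(R^{s_*})^2\phi^{s_*}},\qquad p_*=\frac{3B}{2As_*}.
\]
\begin{enumerate}
\item[(i)] For every $\bar\rho>0$, uniformly in $0\le d\le\bar\rho T$,
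\[
e^{KT/2}\,\Sigma_T(d)=(d-\rho_*T)^++O(\log T).
\]
\item[(ii)] As $T\to\infty$,
\[
e^{KT/2}\,\Sigma_T(\rho_*T+p\log T)\to
\begin{cases}0,&p<p_*,\\ \infty,&p>p_*.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{link}, it suffices to estimate $V_T$. Taylor's formula gives, as $s\to s_*$,
\begin{equation}\label{taylor}
\begin{gathered}
K+s\rho_*-H(s)\sim\tfrac A2(s-s_*)^2,\qquad I(s)-K\sim As_*(s-s_*),\\
I(s)+s_*H'(s)-H(s_*)\sim\tfrac A2(s-s_*)^2 .
\end{gathered}
\end{equation}

\emph{Step 1: test functions.} Fix $c>0$ with $c\ne1$. For small $\delta>0$, let $N=\delta^{-3}$ and $\Psi(r)=\int_0^{r^+}(w\wedge\delta)\,dw$. Let $\Lambda$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $\log x$ on $[2,\infty)$. For $u\ge N$ and $x\in\R$, define
\[
U(u,x)=\frac1A\Big[\tfrac32c^2B\log u-cB\Lambda(x)+cu\Psi(x/u)\Big].
\]
This function is $C^1$, and $U_{xx}$ is bounded and piecewise continuous. That is enough for It\^o's formula below, because the processes involved have a nondegenerate Brownian part.

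For $u,x\ge N$, put $z=\min(x/u,\delta)$ and $\omega=z^2+B^2/x^2+B/u$. Then
\[
AU_u=\frac{3c^2B}{2u}-\frac{cz^2}2,\qquad AU_x=cz-\frac{cB}x,\qquad
AU_{xx}=\frac cu\mathbf 1_{\{x<\delta u\}}+\frac{cB}{x^2}.
\]
In Steps 1 to 3, the symbols $o$ and $O$ refer to $\delta\to0$, uniformly in $u,x\ge N$. We have $\omega=O(\delta^2)$ and $U_x^2+|U_{xx}|=O(\omega)$. We also have
\begin{gather}
U(u,x-r)-U(u,x)+rU_x=\tfrac12r^2U_{xx}+o(\omega),\qquad 0\le r\le2\bar R,\label{rem}\\
\mathcal NU:=U_u+\frac A2U_x^2-\frac B2U_{xx}=\Big(\frac{c(c-1)}{2A}+o(1)\Big)\omega .\label{NU}
\end{gather}
Indeed, if $x<\delta u$, the error in \eqref{rem} is $O(x^{-3})$ and \eqref{NU} holds with no error. If $x\ge\delta u$, then $\omega\ge z^2=\delta^2$, while every term containing $1/u$ or $1/x$ is $O(\delta^3)$.

Write $u_t=T-t+N$. Below, the constants $C$ and $\ep>0$ may depend on $c$ and $\delta$.

\smallskip
\emph{Step 2: a feedback strategy.} Let $p<p_*$, and choose $c\in(0,1)$ with $c^2p_*>p$. Put $\bar p=p_*+2/s_*$ and
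\[
S_0=\rho_*T+p\log T+1,\qquad x_t=\rho_*(T-t)+\bar p\log T-S_t .
\]
For large $T$ we have $S_0>0$ and $x_0>N$. Use the controls
\[
\sigma^\top\pi_t=v/s_t,\qquad R_t=R^{s_t},\qquad s_t=s_*+U_x(u_t,x_{t-})
\]
until the first time $\tau$ at which $S=0$, $x\le N$ or $t=T$. After $\tau$ use the Riccati strategy. The feedback is bounded and Lipschitz before $\tau$, so this defines an admissible strategy.

Consider $\Phi_t=\exp\{s_*S_t-H(s_*)(T-t)-U(u_t,x_t)\}$. Write $s=s_t$, and let $\Delta(y)$ be the left side of \eqref{rem} for $r=R^s(y)$. Before $\tau$, the drift of $\Phi$ divided by $\Phi$ is
\[
U_u+\big[K+s\rho_*-H(s)\big]-\frac{k^2}{2s^2}U_{xx}+\av{\phi^s(e^{-\Delta}-1)}=\mathcal NU+o(\omega),
\]
by \eqref{taylor} and \eqref{rem}. Since $c<1$, this is negative for small $\delta$. As $3B/(2A)=s_*p_*$, we obtain
\[
\E\Phi_\tau\le\Phi_0\le Ce^{-KT}T^{s_*(p-c^2p_*)}(\log T)^{B/A}.
\]

We compare $\Phi_\tau$ with the remaining cost $P_\tau S_\tau^2$. If $S_\tau=0$, that cost vanishes. If $x_\tau\le N$, then $0\le S_\tau\le CT$ and $U\le s_*p_*\log T+C$, so
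\[
\Phi_\tau\ge C^{-1}T^{s_*(\bar p-p_*)}P_\tau\ge C^{-1}P_\tau S_\tau^2 .
\]
In the remaining case $\tau=T$, $S_T>0$ and $N<x_T\le\bar p\log T$. Then $U\le C+(\delta\bar p/A)\log T$, so $S_T^2\le CT^{\delta\bar p/A}\Phi_T$. Altogether,
\[
e^{KT}V_T(S_0)\le CT^{s_*(p-c^2p_*)+\delta\bar p/A}(\log T)^{B/A}.
\]
For small $\delta$ the right side tends to zero. This proves (ii) for $p<p_*$.

\smallskip
\emph{Step 3: a feedback kernel.} Now let $c>1$ and $x_0\le0$. The constants below do not depend on $x_0$. Define a kernel and a state process together by
\[
x_t=x_0+\frac{Kt-\log L_t}{s_*},\qquad \beta=-v,\qquad
\phi_t=\begin{cases}1,&x_{t-}\le N,\\ \phi^{s_t},&x_{t-}>N,\end{cases}
\]
where again $s_t=s_*+U_x(u_t,x_{t-})$. Between claims, $x$ solves a scalar equation with bounded measurable drift and a constant nonzero diffusion coefficient. Such an equation has a unique strong solution \cite{Zv}, so $x$ can be constructed from one claim to the next.

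All drifts in this step are taken under $\Q$. On $\{x\le N\}$, the process $x$ has drift $k^2/(2s_*)>0$ and does not jump. On $\{x>N\}$, its jumps lie in $[-2\bar R,0]$ and its variance rate is $B+o(1)$. By \eqref{taylor}, its drift there is
\[
\mathsf b=\frac{K-I(s_t)}{s_*}=-(A+o(1))U_x=(1+o(1))\Big(\frac{cB}x-cz\Big).
\]
We derive four estimates, each valid for small $\delta$.

First we bound the time that $x$ spends at low levels. Let $F(x)=1/x$ for $x\ge N/2$, extended affinely to a positive $C^1$ function on $\R$. On $\{x\le N\}$ the drift of $F(x_t)$ is at most $-\ep$. On $\{x>N\}$, using $z\le x/u$ and Young's inequality, it is at most
\[
-\frac{(c-1+o(1))B}{x^3}+\frac{2c}{xu}\le-\frac{\ep}{x^3}+\frac C{u^{3/2}} .
\]
Since $F>0$ and $\int_0^Tu_t^{-3/2}dt\le C$, we obtain
\begin{equation}\label{occ}
\E^\Q\int_0^T(x_t\vee N)^{-3}dt\le C(1+|x_0|).
\end{equation}

Second, the process $e^{-s_*x_t}=e^{-s_*x_0-Kt}L_t$ has drift $e^{-s_*x_t}\av{(\phi_t-1)^2}$. This vanishes on $\{x\le N\}$ and is at most $Cx^{-3}$ elsewhere. As $\E L_T^2=\E^\Q L_T$, \eqref{occ} gives
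\begin{equation}\label{norm}
e^{-KT}\E L_T^2\le1+Ce^{s_*x_0}(1+|x_0|).
\end{equation}

Third, $\xi_t=x_t-\delta u_t$ starts below zero and has bounded drift, variance rate and jumps. On $\{\xi>N\}$ its drift is $\mathsf b+\delta=-(c-1+o(1))\delta<0$. So, for a small constant $a>0$, the drift of $e^{a\xi}$ is at most $C-\ep e^{a\xi}$. Hence $\E^\Q e^{a\xi_T}\le C$, and therefore $\E^\Q x_T^+\le C$.

Fourth, put $J_t=\rho_*(T-t)-x_t+U(u_t,x_t)/s_*$. On $\{x\le N\}$ the drift of $J+\int\alpha\,dt$ is bounded. On $\{x>N\}$, with $s=s_t$, this drift multiplied by $s_*$ equals
\[
\big[I(s)+s_*H'(s)-H(s_*)\big]-U_u+\mathsf bU_x+\frac B2U_{xx}+o(\omega)=-\mathcal NU+o(\omega).
\]
This is negative because $c>1$. We have $J_0=\rho_*T+|x_0|+c^2p_*\log(T+N)$. Also $J_T\ge-x_T^+-C$, since $U(N,\cdot)$ is bounded below. Together with \eqref{occ} and the third estimate, this yields
\begin{equation}\label{price}
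\E^\Q\int_0^T\alpha_t\,dt\le\rho_*T+c^2p_*\log T+C(1+|x_0|).
\end{equation}

\smallskip
\emph{Step 4: conclusion.} If $p>p_*$, take $x_0=0$ and $c>1$ with $c^2p_*<p$. Then \eqref{weak}, \eqref{norm} and \eqref{price} give the remaining half of (ii).

With $x_0=-(2/s_*)\log T$, the same three inequalities give the lower bound in (i). For the upper bound, use \eqref{upper} with
\[
s=s_*,\qquad t_0=(4/\zeta)\log T,\qquad b=\rho_*T-H(s_*)t_0/s_* .
\]
For $d\ge b$ with $d/T$ bounded, the last two terms of \eqref{upper} are bounded. For $d<b$ use $V_T(d)\le V_T(b)$. This proves (i).
\end{proof}

\begin{remark}[All treaties]
For $\mathcal R_{\rm all}$, pointwise maximization gives the excess-of-loss treaty $R^s(y)=y\wedge(\log(1+\theta)/s)$. Hence $\sup H=k^2/2+\lambda j^*(1+\theta)$, and $\rho_*>0$ if and only if $\lambda j^*(1+\theta)>k^2/2$. In that case $s_*$ and $\rho_*$ are determined by
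\[
\av{j^*(e^{s_*y}\wedge(1+\theta))}=k^2/2,\qquad \rho_*=\av{y(1+\theta-e^{s_*y})^+}.
\]
If moreover $\nu$ has no atom at $y_*=\log(1+\theta)/s_*$, then Theorem \ref{log} applies with $A=\av{y^2e^{s_*y}\mathbf 1_{\{y<y_*\}}}>0$.
\end{remark}

\begin{remark}[Proportional treaties]
For $\mathcal R_{\bar q}$ we find, using $j(x)\ge x^2/2$ for $x\ge0$,
\[
\rho_*=\bar q\,\sup_{w>0}\frac{\big(\av{\theta wy-j(wy)}-k^2/2\big)^+}{w}
\le\bar q\Big(\theta\av y-k\sqrt{\av{y^2}}\Big)^+ .
\]
So insurance risk is charged at least the Sharpe ratio of the market, although it is independent of the market. In particular, $\rho_*=0$ for every cap $\bar q$ if the Sharpe ratio of underwriting, $k_I=\theta\av y/\sqrt{\av{y^2}}$, does not exceed $k$. If $\rho_*>0$, then $H'(s_*)>0$, so the cap binds near $s_*$. Theorem \ref{log} then applies with $A=\bar q^2\av{y^2e^{s_*\bar qy}}$ and $B=A+k^2/s_*^2$.

For $\bar q=\infty$, the frontier in \cite{SX} is $d/\sqrt{e^{(k^2+k_I^2)T}-1}$. For any finite cap and any $\rho>\rho_*$, Theorem \ref{main} shows that $\Sigma_T(\rho T)$ is larger by a factor equivalent to $(1-\rho_*/\rho)e^{k_I^2T/2}$.
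\end{remark}

\begin{remark}[The price of the business]
If $\rho_*>0$, then \eqref{fenchel} and $I(s_*)=K$ show, for any menu, that
\[
\rho_*=\min\big\{\alpha(\phi):\ \log\phi\text{ bounded},\ \av{j^*(\phi)}\le k^2/2\big\}.
\]
A long-horizon mean-variance insurer therefore values her business by its best profit under the worst claim model in an entropy ball. The radius of the ball is set by the stock market and does not depend on her target.
\end{remark}

\section{Concluding remarks}\label{cr}

With zero interest, bounded retention and an ergodic market, we have shown that underwriting translates the long-horizon efficient frontier of the pure investor. The translation is computed from scalar BSDEs. For constant coefficients and a nondegenerate maximizer we have also found its logarithmic correction. These results are asymptotic, and they do not give the frontier for a fixed horizon.

Three questions remain. (1) Is the corner in Theorem \ref{log} at $\rho_*T+p_*\log T+O(1)$, and does the frontier converge around it? (2) Is there a logarithmic correction for random coefficients? (3) Can the correlation bound in Theorem \ref{memory} be removed?

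\appendix

\section{Facts about BSDEs with jumps}\label{A}

The following criterion is due to Kazamaki; see \cite[Lemma 2.3]{FT}.

\begin{lemma}\label{kaz}
If $\beta$ is BMO and $\log\phi$ is predictable and bounded, then $\mathcal E(\int\beta^\top dW+\iint(\phi-1)d\tilde\gamma)$ is a uniformly integrable martingale on $[0,T]$.
\end{lemma}

Call $(Y,Z,\psi)$ \emph{regular} if $Y$ and $\psi$ are bounded and $Z$ is BMO. Consider predictable generators $f(t,Z,\psi)$ such that
\begin{equation}\label{gen}
\begin{gathered}
|f(t,Z,\psi)|\le M(1+|Z|^2),\\
|f(t,Z,\psi)-f(t,Z',\psi)|\le M(1+|Z|+|Z'|)|Z-Z'|,\\
f(t,Z,\psi')-f(t,Z,\psi)\le\av{(\phi-1)(\psi'-\psi)},
\end{gathered}
\end{equation}
where $M$ is a constant, $\phi$ depends measurably on $(\psi,\psi')$, and $|\log\phi|\le M$. The next lemma is a special case of the existence theorem in \cite[Section 4]{FT}, combined with \cite[Lemma 3.1]{FT}. The factor $1\wedge|y|$ in their Assumption 4.1 equals one after the marks are relabelled by $y\mapsto1+y$.

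\begin{lemma}\label{exist}
Under \eqref{gen}, the BSDE with generator $f$ and a bounded terminal value has a regular solution.
\end{lemma}

\begin{lemma}\label{comp}
Let $f$ satisfy \eqref{gen}. For $i=1,2$, let $(Y^i,Z^i,\psi^i)$ be regular, with $dY^i=-F^idt+(Z^i)^\top dW+\int\psi^id\tilde\gamma$. Suppose that
\[
F^1\le f(t,Z^1,\psi^1)+e(t),\qquad F^2\ge f(t,Z^2,\psi^2),\qquad Y_T^1\le Y_T^2+a,
\]
where $a$ is a constant and $e$ is deterministic and integrable. Then $Y_t^1\le Y_t^2+a+\int_t^Te(u)du$.
\end{lemma}

\begin{proof}
By \eqref{gen}, $F^1-F^2\le e+\beta^\top(Z^1-Z^2)+\av{(\phi-1)(\psi^1-\psi^2)}$ with $(\beta,\phi)$ as in Lemma \ref{kaz}. Under the corresponding measure, $Y^1-Y^2+\int_0^\cdot e\,du$ is a bounded local submartingale, hence a submartingale.
\end{proof}

\begin{proof}[Proof of Lemma \ref{wp}]
The function $\theta sR-j(sR-\psi)$ is jointly concave in $(R,\psi)$. Let $R$ be the maximizer in $g_s(\psi)$. Linearizing at $(R,\psi)$ and using the first-order condition for $R$, we get
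\[
g_s(\psi')-g_s(\psi)\le\av{(e^{sR-\psi}-1)(\psi'-\psi)}.
\]
So $g_s$ is concave, and $f_s$ satisfies \eqref{gen} once its argument $\psi$ is truncated at any level. Lemma \ref{exist} solves the truncated equation. Next,
\[
0\le f_s(t,0,0)\le\sup|\kappa|^2+\lambda j^*(1+\theta)=:C .
\]
Lemma \ref{comp} gives $0\le Y_t\le C(T-t)$, and hence $|\psi|\le CT$. A truncation above this level is inactive, which proves existence. For the same reason Lemma \ref{comp} applies to $f_s$ itself, which proves uniqueness.
\end{proof}

\section{Proof of Theorem \ref{memory}}\label{B}

The argument is a time-dependent version of the convexity method of Briand and Hu \cite{BH}. Fix $s\ge0$ and drop it from $Y^{s,T}$ and $f_s$. By (a), we can solve \eqref{bsde} in the smaller filtration. By uniqueness, $Z$ therefore takes values in $\mathbb V$.

Write $f=F+g_s$, where $F(t,Z)=c_s|\pr_t(\kappa_t-Z)|^2-\frac12|Z|^2$, and put $\varsigma=\frac12-\varrho^2>0$. Let $\hat Z$ be the projection of $Z\in\mathbb V$ on the range of $\sigma_t^\top$. Then $|\hat Z|\le\varrho|Z|$ by (b), and
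\[
|\pr_t(\kappa_t-Z)|^2=|\kappa_t-\hat Z|^2-\operatorname{dist}(\kappa_t-\hat Z,\mathcal C_t)^2 .
\]
Hence $F+\varsigma|Z|^2$ is concave on $\mathbb V$, and
\begin{equation}\label{Fb}
-\tfrac12|Z|^2\le F(t,Z)\le C-\tfrac\varsigma2|Z|^2,\qquad F(t,0)\ge0 .
\end{equation}

Fix $t\ge0$. Let $f^1=F^1+g_s$ be the generator at time $t+u$, and let $f^2=F^2+g_s$ be the generator at time $u$ composed with $\Theta_t$. We have
\[
|\pr(\kappa-Z)|^2=\max_{\pi\in\Pi}\big[2\pi^\top(\mu-\sigma Z)-|\sigma^\top\pi|^2\big],
\]
with a maximizer of size at most $C(1+|Z|)$. So (c) gives $|F^1-F^2|\le M\varphi(u)(1+|Z|^2)$ for a constant $M>0$. Enlarging $\varphi$, we may assume it is absolutely continuous. Put $\ep(u)=\min\{1-\varsigma,M\varphi(u)/\varsigma\}$. We claim that, for $\{i,l\}=\{1,2\}$ and $Z\in\mathbb V$,
\begin{equation}\label{shrink}
(1-\ep)f^l(Z,\psi)\le f^i\big((1-\ep)Z,(1-\ep)\psi\big)+C\varphi(u).
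\end{equation}
The jump part is handled by the concavity of $g_s$ and $g_s(0)\ge0$. If $\ep=M\varphi/\varsigma$, strong concavity gives
\[
F^i((1-\ep)Z)\ge(1-\ep)\big[F^i(Z)+\varsigma\ep|Z|^2\big]\ge(1-\ep)\big[F^l(Z)-M\varphi\big].
\]
If $\ep=1-\varsigma$, then $\varphi(u)\ge\varsigma(1-\varsigma)/M$, and \eqref{Fb} gives $F^i(\varsigma Z)\ge-\frac12\varsigma^2|Z|^2\ge\varsigma[F^l(Z)-C]$. This proves \eqref{shrink}.

Let $\bar Y(T)=Y_0^T$, a deterministic number. By Lemmas \ref{wp} and \ref{comp}, $\bar Y$ is Lipschitz. Fix $T_0$ and define the finite number
\[
\Gamma=\sup_{0\le t\le T\le T_0}\operatorname*{ess\,sup}\big(\bar Y(T-t)-Y_t^T\big)\ge0 .
\]
For $t\le T\le T_0$ and $\ell=T-t$, the processes $Y_u^1=Y_{t+u}^T$ and $Y_u^2=Y_u^\ell\circ\Theta_t$ solve the BSDEs with generators $f^1$ and $f^2$ on $[0,\ell]$, in the filtration $(\mathcal F_{t+u})$. Both vanish at $\ell$ and are at least $\bar Y(\ell-u)-\Gamma$. Also $Y_0^2=\bar Y(\ell)$.

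The process $(1-\ep(u))Y_u^l+\ep(u)\bar Y(\ell-u)$ has martingale integrands $(1-\ep)(Z^l,\psi^l)$, and minus its drift is
\[
(1-\ep)f^l(Z^l,\psi^l)+|\ep'(u)|\big(\bar Y(\ell-u)-Y_u^l\big)+\ep\,\bar Y'(\ell-u).
\]
By \eqref{shrink}, this is at most $f^i((1-\ep)Z^l,(1-\ep)\psi^l)+C\varphi+|\ep'|\Gamma$. Lemma \ref{comp} yields
\[
(1-\ep(0))Y_0^l+\ep(0)\bar Y(\ell)\le Y_0^i+C+\ep(0)\Gamma,
\]
with $C$ independent of $T_0$. The choice $(i,l)=(1,2)$ gives $\Gamma\le C+(1-\varsigma)\Gamma$, so $\Gamma\le C/\varsigma$. The choice $(i,l)=(2,1)$ then bounds $Y_t^T-\bar Y(T-t)$ from above. Since $T_0$ is arbitrary,
\[
|Y_t^T-\bar Y(T-t)|\le C\qquad\text{for all }0\le t\le T .
\]

Applying Lemma \ref{comp} on $[0,t]$, we obtain $|\bar Y(t+\ell)-\bar Y(t)-\bar Y(\ell)|\le C$. Fekete's lemma, applied to $\bar Y+C$ and to $\bar Y-C$, gives a number $a$ with $|\bar Y(T)-aT|\le C$ for all $T$. This is the bound in Assumption \ref{E}, with $K=a$ for $s=0$ and $H(s)=a$ for $s>0$. Finally, $f_0(t,0,0)=|\pr_t\kappa_t|^2$, so (d) and Lemma \ref{comp} give $K>0$. \qed

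\end{document}
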